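# Gaussian Approximation for Nonlinear Statistics of Markov Chains with Applications to Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen inequality over convex sets for statistics $W+D$ of a Markov chain, where $W$ is an $\mathbb R^d$-valued additive functional and $D$ is an arbitrary function of the trajectory. This carries the inequality of Shao and Zhang from independent to Markov data, and solves a problem posed by Samsonov, Moulines, Shao, Zhang and Naumov (2024). The chain may be time-inhomogeneous and may start from any law. The bound has no logarithmic loss, has the dimension factor $d^{1/4}$ of Bentkus' theorem, and depends optimally on the mixing time and on the exponent of polynomial mixing. It follows from a reduction to independent observations whose cost carries no dimension factor. As an application we treat averaged linear stochastic approximation and temporal difference learning along a single trajectory.

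## 1 Introduction

Confidence sets for the output of a stochastic approximation (SA) algorithm usually rest on a central limit theorem [23]. To control their coverage at a finite sample size, one needs a rate in this theorem. The natural metric for this purpose is the convex distance
$$\rho(T)=\sup_{B\in\operatorname{Conv}(\mathbb R^d)}|\mathbb P(T\in B)-\mathbb P(\eta\in B)|,\qquad \eta\sim\mathcal N(0,\mathrm I).$$

Like many estimators, the rescaled SA error has the form $T=W+D$. Here $W=\sum_k\xi_k$ is a sum of functions of single observations, and $D$ is a small remainder that depends on all of them. For independent observations and centred $\xi_k$ with $\operatorname{Cov}W=\mathrm I$, Shao and Zhang [28] proved that
$$\rho(W+D)\le 259\,d^{1/2}\sum_k\mathbb E\|\xi_k\|^3+2\,\mathbb E[\|W\|\|D\|]+2\sum_k\mathbb E[\|\xi_k\|\|D-D^{(k)}\|],\tag{1}$$
where $D^{(k)}$ is computed with the $k$-th observation resampled. This bound is linear in $D$ and needs at most two of its moments, whereas Chebyshev's inequality yields only $(\mathbb E\|D\|^2)^{1/3}$. Samsonov, Moulines, Shao, Zhang and Naumov [25] derived from (1) both a Berry–Esseen bound and a bootstrap guarantee for linear stochastic approximation (LSA).

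In reinforcement learning and in Markov chain Monte Carlo, the observations form a Markov chain. The first open problem listed in [25] is to find a counterpart of (1) for such data. There are two obstacles. The proof of (1) uses a positivity property that fails when changing one observation also changes the later ones. Approximating the chain by independent blocks avoids this, but the blocks must grow with the sample size $n$. That costs logarithms under geometric mixing and powers of $n$ under polynomial mixing.

This paper solves the problem without either loss. Our contributions are as follows.

- For chains with a finite mixing time $\tau$ we prove an analogue of (1) under third moments only, with $d^{1/4}$ in place of $d^{1/2}$ (Theorem 1). One observation is replaced by a window of $O(\tau)$ observations. Both the window length and the dependence of the leading term on $\tau$ are optimal.
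- We prove a version that holds for every Markov chain, in terms of its $\beta$-mixing coefficients (Theorem 2). Windows of constant length suffice even under polynomial mixing, and the resulting exponents of $n$ are optimal for bounded summands.
- Both results follow from a reduction to independent observations, whose error is bounded in total variation with an absolute constant (Theorem 3). In particular, Markov dependence costs nothing in the dimension.
- We obtain the Markovian counterpart of the Berry–Esseen bound of [25] for LSA (Theorem 4), and the rate $n^{-1/2}$ for vector-valued $U$-statistics (Corollary 3).

To the best of our knowledge, Theorems 1 and 2 are new already for $D=0$.

Section 2 reviews the literature. Section 3 states the main inequalities, Section 4 describes the reduction, and Section 5 gives the applications. All proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor, and $\|X\|_p=\mathbb E^{1/p}\|X\|^p$. The class $\operatorname{Conv}(\mathbb R^d)$ consists of the Borel convex sets, and $\mathsf d_{\rm TV}\in[0,1]$ is the total variation distance. The vector $\eta$ is independent of everything else. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

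## 2 Related works

For independent summands, Bentkus [2] proved that $\rho(W)\lesssim d^{1/4}\sum_k\mathbb E\|\xi_k\|^3$, and Raič [24] made the constant explicit. Inequality (1) combines the randomized concentration method of Chen and Shao [11] with the multivariate construction of Chen and Fang [10]. It was recently refined by Cai, Yang and Zhang [9].

For real-valued additive functionals of Markov chains the theory is classical. Rates in Dobrushin's theorem [14] for inhomogeneous chains go back to Statulevičius [29]; see also [15]. Bolthausen [6] obtained the rate $n^{-1/2}$ for Harris chains under polynomial mixing, and Gouëzel [18] obtained slower rates for slowly mixing dynamical systems.

In higher dimension, Fourier methods [17, 19] give the rate $n^{-1/2}$, but do not track the dimension or the mixing time. Fang [16] obtained the factor $d^{1/4}$ for bounded, locally dependent vectors. The bounds of [22] apply to functions of independent variables and involve second differences and higher moments. For real-valued nonlinear statistics of exponentially mixing samples, Bentkus, Götze and Tikhomirov [3] obtained the rate $n^{-1/2}\log^2n$.

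Work on SA with Markov noise has mostly relied on martingale limit theorems [26, 31, 32, 34]. Up to logarithms, the rate $n^{-1/4}$ is known for temporal difference (TD) learning in convex distance [32], and for one-dimensional projections of LSA [26]. Wasserstein bounds are given in [34]. For $d=1$ and step sizes of order $k^{-\gamma}$, Cai, Qin and Zhang [8] obtained the rate $n^{-\gamma/2}$ after a bias correction. These results do not allow a general remainder $D$.

Our proofs borrow three ideas: creating independence by conditioning [17, 21], the telescoping argument of Tikhomirov [30] (see also [12]), and monotone test functions [10, 28]. The new steps are the choice of the conditioning times and the dimension-free bound for the resulting Gaussian mixture.

## 3 Accuracy of normal approximation for nonlinear statistics

We impose the following conditions.

**A1.** The sequence $Z_1,\dots,Z_n$ is a Markov chain on a Polish space. Its initial law is arbitrary, and its kernels may depend on time.

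**A2.** The vectors $\xi_k=n^{-1/2}h_k(Z_k)\in\mathbb R^d$ are centred and have finite third moments, and $W=\sum_{k=1}^n\xi_k$ satisfies $\operatorname{Cov}W=\mathrm I$. The statistics $D$ and $\Delta$ are measurable functions of $(Z_1,\dots,Z_n)$ with $\|D\|\le\Delta$.

Any other non-degenerate covariance is handled by a linear change of variables. Hidden Markov models and functions of several consecutive states are covered by enlarging the state. We write $\mathcal F_k=\sigma(Z_i,\ i\le k)$, and denote by $\mathrm P_{k,l}$ the kernel from time $k$ to time $l$.

### 3.1 Chains with a finite mixing time

**A3.** There is $\tau\in\mathbb N$ such that $\mathsf d_{\rm TV}(\mathrm P_{k,k+\tau}(z,\cdot),\mathrm P_{k,k+\tau}(z',\cdot))\le1/4$ for all $k,z,z'$.

For $1\le j\le N=\lceil n/\tau\rceil$, set
$$Y_j=\mathbb E[W|\mathcal F_{j\tau}]-\mathbb E[W|\mathcal F_{(j-1)\tau}],\qquad \Upsilon=\sum_{j=1}^N\mathbb E\|Y_j\|^3 .$$
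For independent data one has $\tau=1$ and $Y_j=\xi_j$.

**Theorem 1.** *Assume A1, A2 and A3. For each $j$, let $\Delta^{(j)}$ be any function of the observations $Z_k$ with $|k-j\tau|>256\tau$. Then, for all $p,q\in[1,\infty]$ with $1/p+1/q=1$,*
$$\rho(W+D)\lesssim d^{1/4}\Upsilon+\|W\|_p\|\Delta\|_q+\sum_{j=1}^N\|Y_j\|_p\|\Delta-\Delta^{(j)}\|_q .\tag{2}$$
*Moreover,*
$$\Upsilon\lesssim\min\Big\{\tau^2\sum_{k=1}^n\mathbb E\|\xi_k\|^3,\ \ d\,\tau\max_k\|\xi_k\|_\infty\Big\}.\tag{3}$$

A typical choice is $\Delta=\|D\|$ and $\Delta^{(j)}=\|D^{(j)}\|$, where $D^{(j)}$ is computed with the $j$-th window of observations deleted. No coupling of trajectories is needed. Define
$$\mathcal R=\|\Delta\|_2+\Big(\sum_j\|\Delta-\Delta^{(j)}\|_2^2\Big)^{1/2}.$$
Since $\sum_j\|Y_j\|_2^2=\|W\|_2^2=d$, the case $p=q=2$ takes a simple form.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\rho(W+D)\lesssim d^{1/4}\tau^2\sum_{k=1}^n\mathbb E\|\xi_k\|^3+\sqrt d\,\mathcal R .$$

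### 3.2 General chains

We now drop A3. Put $\beta_0=1$, $\beta_l=0$ for $l\ge n$, and otherwise
$$\beta_l=\max_k\mathsf d_{\rm TV}\big(\operatorname{Law}(Z_k,Z_{k+l}),\operatorname{Law}(Z_k)\otimes\operatorname{Law}(Z_{k+l})\big).$$
We measure the tails of the summands by
$$\omega_2(u)=\sup\mathbb E[\langle v,h_k(Z_k)\rangle^2\phi],\qquad \omega_3(u)=\sup\mathbb E[(1+\|h_k(Z_k)\|^3)\phi].$$
The suprema are over $k$, unit vectors $v$, and random variables $\phi\in[0,1]$ with $\mathbb E\phi\le u$. Finally, set
$$\Lambda_n=\sum_{l\ge0}\min\Big\{\frac{l+1}{\sqrt n},1\Big\}\,\omega_3(\beta_l).$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume A1 and A2, and let $m\in\mathbb N$ satisfy*
$$\sum_{l\ge0}\min\Big\{\frac{l+1}{m},1\Big\}\,\omega_2(\beta_l)\le c .\tag{4}$$
*For $1\le j\le\lceil n/m\rceil$, let $\Delta^{(j)}$ be any function of the observations $Z_k$ with $k\notin((j-1)m,jm)$. Then*
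$$\rho(W+D)\lesssim\frac{d^{1/4}m^2\omega_3(1)}{\sqrt n}+\Lambda_n+\sqrt d\,\mathcal R .\tag{5}$$

For example, suppose that $\|h_k\|\le C$ and $\beta_l\le Cl^{-\kappa}$ with $\kappa>1$. Then $m$ can be chosen independently of $n$, and the first two terms of (5) are of order
$$n^{-1/2}\ \text{ if }\kappa>2,\qquad n^{-1/2}\log n\ \text{ if }\kappa=2,\qquad n^{-(\kappa-1)/2}\ \text{ if }1<\kappa<2 .$$
If only $\|h_k(Z_k)\|_p\le C$ for some $p>3$, then $\omega_3(u)=O(u^{1-3/p})$, and the rate $n^{-1/2}$ holds for $\kappa>2p/(p-3)$. This is the same threshold as in Bolthausen's theorem [6] for real-valued sums over a homogeneous chain.

### 3.3 Optimality

**Proposition 1.** *Let $d=1$.*

*(a) For all $\tau,N\in\mathbb N$ there is a chain satisfying A1–A3 with $n=N\tau$ for which $\rho(W)\gtrsim\Upsilon=\tau^2\sum_k\mathbb E|\xi_k|^3=\tau\max_k\|\xi_k\|_\infty$.*

*(b) Inequality (2) is false for windows of fewer than $\tau$ observations.*

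*(c) For each $\kappa\in(1,2)$ and all large square numbers $n$, there is a chain satisfying A1 and A2 with $|h_k|\lesssim1$ and $\beta_l\le2l^{-\kappa}$ for which $\rho(W)\gtrsim n^{-(\kappa-1)/2}$.*

Theorems 1 and 2 and Proposition 1 are proved in Appendix C.

**Discussion.** Theorem 1 involves the covariance of the whole sum only. It asks for no non-degeneracy of individual summands or of conditional covariances. For a bounded function $f$, let $\lambda_{\min}$ be the least eigenvalue of $\operatorname{Cov}(n^{-1/2}\sum_kf(Z_k))$. Then (2) and (3) bound the convex distance of the standardized sum by
$$C\,d^{5/4}\,\tau\,\|f\|_\infty\big/\sqrt{n\lambda_{\min}} .$$
This is a multivariate Berry–Esseen form of Dobrushin's theorem.

**Remark 1.** We have not optimized the absolute constants, and we do not claim that $d^{1/4}$ is optimal. Both theorems are informative only for chains that mix in total variation.

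## 4 Reduction to independent observations

Extend the chain by constants outside $\{1,\dots,n\}$, with $\xi_k=0$ there. A *skeleton* is a deterministic set of times $0=t_0<t_1<\dots<t_K$ with $t_K\ge n$. Let $\mathcal G=\sigma(Z_{t_0},\dots,Z_{t_K})$.

Given $\mathcal G$, the pieces $X_k=(Z_i)_{t_{k-1}<i<t_k}$ are independent, and the law of $X_k$ depends only on the pair $\mathsf Z_k=(Z_{t_{k-1}},Z_{t_k})$. Hence
$$W=M+\sum_{k=1}^K\zeta_k,\qquad M=\mathbb E[W|\mathcal G],\qquad \zeta_k=\sum_{t_{k-1}<i\le t_k}\big(\xi_i-\mathbb E[\xi_i|\mathcal G]\big),$$
where the $\zeta_k$ are conditionally independent and centred. Put $\Sigma=\operatorname{Cov}(W|\mathcal G)$. The proof follows the scheme
$$W+D\quad\overset{\text{Proposition 2, given }\mathcal G}{\longleftrightarrow}\quad M+\Sigma^{1/2}\eta\quad\overset{\text{Theorem 3}}{\longleftrightarrow}\quad\eta .$$

The gaps of the skeleton do not grow with $n$, so $M$ is not small and cannot be discarded. Instead, we arrange that $\Sigma$ retains a fixed share of the covariance. The conditional Gaussian then smooths every indicator at unit scale, and only a limit theorem for smooth test functions is needed for $M$.

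**Theorem 3.** *(I) In the setting of Theorem 1, there is a skeleton of multiples of $\tau$, with gaps at most $256\tau$, such that*
$$\mathsf d_{\rm TV}(M+\Sigma^{1/2}\eta,\ \eta)+\mathbb P(\Sigma\not\succeq\mathrm I/2)\lesssim\Upsilon,\qquad\sum_k\mathbb E\|\zeta_k\|^3\lesssim\Upsilon .$$
*(II) In the setting of Theorem 2, the skeleton $t_k=km$, $k\le\lceil n/m\rceil$, satisfies*
$$\mathsf d_{\rm TV}(M+\Sigma^{1/2}\eta,\ \eta)+\mathbb P(\Sigma\not\succeq\mathrm I/2)\lesssim\frac{m^2\omega_3(1)}{\sqrt n}+\Lambda_n,\qquad\sum_k\mathbb E\|\zeta_k\|^3\lesssim\frac{m^2\omega_3(1)}{\sqrt n}.$$

The proof is in Appendix B. For the left arrow of the scheme we use a variant of (1). We claim no novelty for it (compare [9, 28]), and give a short proof in Appendix A.

**Proposition 2.** *Let $X_1,\dots,X_K$ be independent, and let $\zeta_k=\zeta_k(X_k)$ be centred vectors whose sum $S$ has covariance $\mathrm I$. Let $D$ and $\Delta\ge\|D\|$ be functions of $(X_i)$, and let $\Delta_k$ be a function of $(X_i)_{i\ne k}$. Then*
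$$\rho(S+D)\lesssim d^{1/4}\sum_k\mathbb E\|\zeta_k\|^3+\mathbb E[\|S\|\Delta]+\sum_k\mathbb E\big[(\|\zeta_k\|+\mathbb E\|\zeta_k\|)\,|\Delta-\Delta_k|\big].$$

Other bounds for independent data can be used in its place, as in the following statement.

**Corollary 2.** *Suppose that $\rho(S)\le K_d\sum_k\mathbb E\|\zeta_k\|^3$ for all sums $S$ as in Proposition 2. Then $\rho(W)\lesssim(1+K_d)\Upsilon$ under A1–A3.*

Thus the optimal dimension factor for Markov chains equals the one for independent vectors, up to an absolute constant.

## 5 Applications to LSA and TD learning

Consider the recursion and its Polyak–Ruppert average
$$\theta_k=\theta_{k-1}-\alpha_k\{\mathbf A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad\bar\theta_n=n^{-1}\sum_{k=n}^{2n-1}\theta_k,$$
with $\alpha_k=c_0k^{-\gamma}$, $c_0>0$ and $\gamma\in[1/2,1)$.

**A4.** The chain is homogeneous, satisfies A3, and has invariant law $\pi$. The maps $\mathbf A$ and $\mathbf b$ are bounded, and $-\bar{\mathbf A}=-\pi(\mathbf A)$ is Hurwitz. With $\theta^\star=\bar{\mathbf A}^{-1}\pi(\mathbf b)$ and $\varepsilon(z)=\mathbf A(z)\theta^\star-\mathbf b(z)$, the matrix $\Sigma_\varepsilon=\sum_{l\in\mathbb Z}\mathbb E_\pi[\varepsilon(Z_0)\varepsilon(Z_l)^\top]$ is positive definite.

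Put $\Sigma_\infty=\bar{\mathbf A}^{-1}\Sigma_\varepsilon\bar{\mathbf A}^{-\top}$, $\tilde{\mathbf A}=\mathbf A-\bar{\mathbf A}$, and
$$\mathsf m_n=\Big(n^{-1/2}\sum_{k=n}^{2n-1}\alpha_k\Big)\,\bar{\mathbf A}^{-1}\sum_{l\ge1}\mathbb E_\pi[\tilde{\mathbf A}(Z_l)\varepsilon(Z_0)].$$

**Theorem 4.** *Assume A4. There is a constant $C$, not depending on $n$, such that*
$$\rho\big(\Sigma_\infty^{-1/2}\{\sqrt n(\bar\theta_n-\theta^\star)-\mathsf m_n\}\big)\le C(n^{-\gamma/2}+n^{\gamma-1}).$$
*Let $\bar\theta_n'$ be computed from the same data with step sizes $2\alpha_k$. Then the same bound holds for $\Sigma_\infty^{-1/2}\sqrt n\,(2\bar\theta_n-\bar\theta_n'-\theta^\star)$, with no centring.*

The proof, in Appendix D, uses only second moments of the iterates.

**Discussion.** Since $\|\mathsf m_n\|=O(n^{1/2-\gamma})$, the plain average has rate $n^{-1/4}$ at $\gamma=3/4$. This holds over all convex sets and without the logarithms of [26, 32]. The Richardson–Romberg combination, studied for Markovian LSA in [20], reaches $n^{-1/3}$ at $\gamma=2/3$. We do not claim that $n^{-1/3}$ is optimal: for independent noise, the term $n^{-\gamma/2}$ was removed in [7].

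For TD learning with linear features along one trajectory, take $Z_k=(s_k,a_k,s_{k+1})$. If the state chain has mixing time $\tau$, then $(Z_k)$ has mixing time at most $\tau+1$. For bounded features and rewards and a non-degenerate design matrix, $-\bar{\mathbf A}$ is Hurwitz [25, Proposition 2]. Theorem 4 then applies whenever $\Sigma_\varepsilon\succ0$.

Our last application has a remainder with few moments. Let $U_n=\binom n2^{-1}\sum_{k<l}\psi(Z_k,Z_l)$ for a symmetric $\mathbb R^d$-valued kernel $\psi$. Put $\vartheta=(\pi\otimes\pi)(\psi)$ and $\psi_1(z)=\pi(\psi(z,\cdot))-\vartheta$.

**Corollary 3.** *Let the chain be stationary with marginal $\pi$ and satisfy A3. Suppose that $(\pi\otimes\pi)(\|\psi\|^3)$ and $\sup_{l\ge1}\mathbb E\|\psi(Z_0,Z_l)\|^3$ are finite, and that $\Sigma_\psi=4\sum_{l\in\mathbb Z}\mathbb E[\psi_1(Z_0)\psi_1(Z_l)^\top]\succ0$. Then $\rho(\Sigma_\psi^{-1/2}\sqrt n(U_n-\vartheta))=O(n^{-1/2})$.*

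## 6 Conclusion

We have shown that the Shao–Zhang inequality holds for Markov chains, with no loss in the sample size or the dimension and with the optimal cost in the mixing time. Three questions remain. The first is to treat chains that contract only in a Wasserstein distance, where the skeleton may determine the whole path. The second is to extend Theorem 3 to Markov random fields. The third is to find an equally general statement for block bootstrap procedures.

## Appendix A. Proof of Proposition 2

Write $\upsilon=\sum_k\mathbb E\|\zeta_k\|^3$. We use three known facts.

- **(F1)** $\rho(S)\le(42d^{1/4}+16)\upsilon$; see [2, 24].
- **(F2)** $\mathbb P(\operatorname{dist}(\eta,\partial B)\le b)\lesssim d^{1/4}b$ for every convex $B$ and $b>0$; see [1].
- **(F3)** For independent $U_k$ in a Euclidean space, $\mathbb E\|\sum_k(U_k-\mathbb EU_k)\|^{3/2}\lesssim\sum_k\mathbb E\|U_k\|^{3/2}$. This von Bahr–Esseen inequality holds because, by symmetrization, the left side is $\lesssim\mathbb E(\sum_k\|U_k\|^2)^{3/4}$.

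Fix a convex set $B\notin\{\emptyset,\mathbb R^d\}$. The signed distance to its boundary,
$$r(x)=\max_{\|v\|=1}\Big\{\langle v,x\rangle-\sup_{y\in B}\langle v,y\rangle\Big\},$$
is convex and 1-Lipschitz. A measurably chosen maximizer $\nu(x)$ is a unit subgradient of $r$.

If exactly one of $S$ and $S+D$ lies in $B$, then $|r(S)|\le\Delta$. Put $b=16\upsilon$. The set $\{|r|\le b\}$ is a difference of two convex sets, so $\mathbb P(|r(S)|\le b)\lesssim d^{1/4}\upsilon$ by (F1) and (F2). In view of (F1), it remains to bound the probability of
$$\mathcal E=\{|r(S)|\le\Delta,\ \Delta>b\}.$$
By truncation and monotone convergence, we may assume that $\Delta$ and the $\Delta_k$ are non-negative and bounded.

For $t\ge0$, let $\psi_t(y)=\min\{(y+2t)_+,4t\}$ and $f_t(x)=\psi_t(r(x))\nu(x)$. Then $\|f_t\|\le4t$ and $\|f_t-f_{t'}\|\le4|t-t'|$. We claim that, with $\delta=x-x'$,
$$\langle\delta,f_t(x)-f_t(x')\rangle\ge\tfrac13\langle\delta,\nu(x)\rangle^2\,\mathbf 1\{|r(x)|\le t,\ \|\delta\|\le t\}.\tag{6}$$

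To see this, write $r=r(x)$ and $r'=r(x')$. By convexity, $e=\langle\delta,\nu(x)\rangle-(r-r')$ and $e'=(r-r')-\langle\delta,\nu(x')\rangle$ are non-negative. The left side of (6) equals
$$(\psi_t(r)-\psi_t(r'))(r-r')+\psi_t(r)e+\psi_t(r')e'\ge0 .$$
If $|r|\le t$ and $\|\delta\|\le t$, then $\psi_t(r)-\psi_t(r')=r-r'$ and $\psi_t(r)\ge t\ge e/2$. The expression is then at least $(r-r')^2+e^2/2\ge(r-r'+e)^2/3$, which proves (6).

Let $(\zeta_k')$ be an independent copy of $(\zeta_k)$, and put $\delta_k=\zeta_k-\zeta_k'$. Since $\Delta_k$ does not depend on $X_k$, exchangeability gives
$$\mathbb E\langle\zeta_k,f_{\Delta_k}(S)\rangle=\tfrac12\mathbb E\langle\delta_k,f_{\Delta_k}(S)-f_{\Delta_k}(S-\delta_k)\rangle .$$
Replace $\Delta_k$ by $\Delta$ on both sides, sum over $k$, and apply (6). With $\mathsf K=\sum_k\delta_k\delta_k^\top\mathbf 1\{\|\delta_k\|\le b\}$, we obtain
$$\tfrac16\mathbb E[\mathbf 1_{\mathcal E}\,\nu(S)^\top\mathsf K\,\nu(S)]\le4\,\mathbb E[\|S\|\Delta]+8\sum_k\mathbb E\big[(\|\zeta_k\|+\mathbb E\|\zeta_k\|)|\Delta-\Delta_k|\big].$$
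The expectation on the left is at least $\mathbb P(\mathcal E)-\mathbb P(\mathsf K\not\succeq\mathrm I)$. Since $\mathbb E\mathsf K\succeq(2-8\upsilon/b)\mathrm I=\frac32\mathrm I$, Markov's inequality and (F3) give
$$\mathbb P(\mathsf K\not\succeq\mathrm I)\le\mathbb P(\|\mathsf K-\mathbb E\mathsf K\|>1/2)\lesssim\upsilon .\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3

For random elements $U,V$ of the same Euclidean space, write $\operatorname{cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$. Under A3, put $\varphi_r=4^{-\lfloor r/\tau\rfloor}$.

### B.1 Two-sided mixing inequalities

**Lemma 1.** *Let $r\ge1$ and $s\le t-r$. Let $V$ be a function of the $Z_i$ with $i\le s$ or $i\ge t$, and let $U$ be a function of the $Z_i$ with $s+r\le i\le t-r$.*

*(a) Under A3, $\|\mathbb E[V|\mathcal F_{t-r}]-\mathbb E[V|\mathcal F_s]\|_q\le2\varphi_r^{1-1/q}\|V\|_q$ for $q\in[1,\infty]$.*

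*(b) Under A3, $|\operatorname{cov}(U,V)|\le4\varphi_r^{1/3}\|U\|_p\|V\|_q$ for $\{p,q\}=\{3,3/2\}$.*

*(c) On an extended probability space there is a copy $U^*$ of $U$, independent of $V$, with $\mathbb P(U^*\ne U)\le3\beta_r$.*

*For $r=0$ these bounds hold trivially for arbitrary $U,V$.*

*Proof.* (a) This is the argument of [27]. The two conditional expectations integrate the same function against the conditional laws $\nu,\nu'$ of $(Z_i)_{i\ge t}$. Dobrushin coefficients are submultiplicative, so $|\nu-\nu'|$ has mass at most $2\varphi_r$. Also $|\nu-\nu'|\le\nu+\nu'$. By Hölder's inequality, the $q$-th power of the norm of the difference is at most
$$(2\varphi_r)^{q-1}\big(\mathbb E[\|V\|^q|\mathcal F_{t-r}]+\mathbb E[\|V\|^q|\mathcal F_s]\big).$$
Take expectations. The case $q=\infty$ follows in the limit.

(b) We have
$$\operatorname{cov}(U,V)=\mathbb E\langle U,\mathbb E[V|\mathcal F_{t-r}]-\mathbb E[V|\mathcal F_s]\rangle+\mathbb E\langle\mathbb E[U|\mathcal F_s]-\mathbb EU,V\rangle .$$
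Apply (a) to $V$ in the first term, and to $U$, with a trivial past, in the second.

(c) By the Markov property, $\beta_r$ is also the coefficient between the whole past and the whole future at distance $r$. In particular it is non-increasing. Make the future $(i\ge t)$ independent of the rest, then make the middle independent of the past $(i\le s)$, and finally restore the joint law of past and future. Each step costs at most $\beta_r$ in total variation. So the law of $(U,V)$ is within $3\beta_r$ of the product of its marginals, and Berbee's coupling lemma [5] gives $U^*$. ∎

### B.2 Choice of the skeleton

We write $W=\sum_kG_k$, where $G_k$ is a centred function of $Z_{t_{k-1}},\dots,Z_{t_k}$:

- in case (I), with $t_k=j_k\tau$, we take $G_k=\sum_{j_{k-1}<j\le j_k}Y_j$, where $Y_j=0$ for $j>N$;
- in case (II), we take $G_k=\sum_{t_{k-1}<i\le t_k}\xi_i$.

The first expression differs from the second by a function of $\mathsf Z_k$. In both cases, therefore, $\mu_k=\mathbb E[G_k|\mathcal G]$ is a function of $\mathsf Z_k$, $\zeta_k=G_k-\mu_k$ and $M=\sum_k\mu_k$.

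The bounds on $\sum_k\mathbb E\|\zeta_k\|^3$ now follow from Minkowski's and Jensen's inequalities. The other assertion is trivial unless $\Upsilon$ is below a small absolute constant in case (I), or $m\le\sqrt n$ in case (II). We assume this from now on.

**Lemma 2.** *In case (I) there is a skeleton of multiples of $\tau$, with gaps at most $256\tau$, for which $\operatorname{Cov}M\preceq\mathrm I/4$. In case (II) this inequality holds for $t_k=km$.*

*Proof. Case (I).* Fix a unit vector $v$ and $j_{k-1}<j\le j_k$. Put $y=\langle v,Y_j\rangle$ and $\bar y=\mathbb E[y|\mathsf Z_k]$. Since $\mathbb E[y|\mathcal F_{t_{k-1}}]=0$, Lemma 1(a) gives
$$\mathbb E\bar y^2=\mathbb E\big[y\,(\mathbb E[\bar y|\mathcal F_{j\tau}]-\mathbb E[\bar y|\mathcal F_{t_{k-1}}])\big]\le2\cdot2^{-(j_k-j)}\|y\|_2\|\bar y\|_2 .$$
Divide by $\|\bar y\|_2$, sum over $j$, and use the Cauchy–Schwarz inequality. This yields $\operatorname{Cov}\mu_k\preceq8A_{j_k}$, where
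$$A_i=\sum_{j\le i}2^{-(i-j)}\operatorname{Cov}Y_j .$$
The $\mu_k$ are martingale differences, so $\operatorname{Cov}M\preceq8\sum_kA_{j_k}$.

We have $\sum_iA_i\preceq2\mathrm I$, and $\sum_i\|A_i\|^{3/2}\lesssim\Upsilon$ by Young's inequality. Choose the $j_k$ independently, with $j_k$ uniform on the integers in $(128(k-1),128k]$, for $k\le K=\lceil N/128\rceil+1$. The mean of $\sum_kA_{j_k}$ is at most $\mathrm I/64$. By (F3), its deviation from the mean has moment of order $3/2$ at most $C\Upsilon$. Since $\Upsilon$ is small, some realization satisfies $\sum_kA_{j_k}\preceq\mathrm I/32$, and we fix it.

*Case (II).* Put $x_i=\langle v,h_i(Z_i)\rangle$ and $\bar x_i=\mathbb E[x_i|\mathcal G]$, so that $n\operatorname{Var}\langle v,M\rangle=\sum_{i,i'}\mathbb E\bar x_i\bar x_{i'}$. By Jensen's inequality, $\mathbb E[\bar x_i^2\phi]\le\omega_2(\mathbb E\phi)$ for $\phi\in[0,1]$. Also $\omega_2(3u)\le3\omega_2(u)$.

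Let $\varrho_i$ be the distance from $i$ to the skeleton. We have $\mathbb E\bar x_i\bar x_{i'}=\operatorname{cov}(x_i,\bar x_{i'})=\operatorname{cov}(x_{i'},\bar x_i)$. Lemma 1(c) and the Cauchy–Schwarz inequality therefore give
$$|\mathbb E\bar x_i\bar x_{i'}|\lesssim\omega_2(\beta_{\varrho_i\vee\varrho_{i'}}).$$
We use this when $i$ and $i'$ lie in the same gap or in adjacent gaps. There are $O(K(r+1))$ such pairs with $\varrho_i\vee\varrho_{i'}=r$, and $r\le m/2$.

If $l\ge1$ whole gaps separate $i$ from $i'$, the same lemma gives the bound $C\omega_2(\beta_{lm})$. Since $K\le2n/m$ and $\beta_l$ is non-increasing,
$$\operatorname{Var}\langle v,M\rangle\lesssim\sum_{r\le m/2}\frac{r+1}m\omega_2(\beta_r)+m\sum_{l\ge1}\omega_2(\beta_{lm})\lesssim\sum_{r\ge0}\min\Big\{\frac{r+1}m,1\Big\}\omega_2(\beta_r).$$
Hence the variance is at most $1/4$ if $c$ in (4) is small enough. ∎

### B.3 A covariance bound along the skeleton

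Put $\epsilon=0$ in case (I) and $\epsilon=m/\sqrt n$ in case (II). For $1\le k\le K$, define
$$C_k=\operatorname{Cov}(G_k|\mathcal G),\qquad a_k^3=\mathbb E[\|G_k\|^3|\mathcal G]+\mathbb E\|G_k\|^3+\epsilon^3 .$$
Then $\Sigma=\sum_kC_k$, each $C_k$ is a function of $\mathsf Z_k$, and
$$\max\{\|\mu_k\|,\ \mathbb E\|\mu_k\|,\ \|C_k\|^{1/2},\ \epsilon\}\le a_k .$$
Define the weights
$$w_k(l)=4^{-l/3}\mathbb E\|G_k\|^3\ \text{ in case (I)},\qquad w_k(l)=\epsilon^3\omega_3(\beta_{(l-1)_+m})\ \text{ in case (II)}.$$
For $k\notin[1,K]$ we set $\mu_k,C_k,a_k,w_k$ to zero. Let
$$w(l)=\sum_kw_k(l),\qquad\Gamma=\sum_{l\ge0}\min\{l+1,1/\epsilon\}\,w(l).$$

In case (I), $\Gamma\lesssim\Upsilon$. In case (II), monotonicity of $\beta_l$ gives
$$\Gamma\lesssim\frac{m^2\omega_3(1)}{\sqrt n}+m\sum_{l\ge1}\min\Big\{\frac{lm}{\sqrt n},1\Big\}\omega_3(\beta_{lm})\lesssim\frac{m^2\omega_3(1)}{\sqrt n}+\Lambda_n .$$
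It thus suffices to prove Theorem 3 with $\Gamma$ on the right side.

If $P$ is a sum of monomials $a_ia_ja_k$, let $[P]_l$ be the number obtained by replacing each monomial with $w_i(l)+w_j(l)+w_k(l)$.

**Lemma 3.** *Let $J$ be an interval of integers and $l\ge0$. Let $U$ be a function of $(\mathsf Z_k)_{k\in J}$, and let $V$ be a function of the $\mathsf Z_k$ with $\operatorname{dist}(k,J)\ge l$. Suppose that $\|U\|\le P$ and $\|V\|\le P'$, where one of $P,P'$ is a sum of variables $a_i$ and the other is a sum of products $a_ia_j$. Then $|\operatorname{cov}(U,V)|\lesssim[PP']_l$.*

*Proof.* The observations entering $U$ and $V$ are separated by at least $(l-1)_+$ gaps. In case (I), apply Lemma 1(b), the inequalities of Minkowski and Hölder, and the bound $xyz\le x^3+y^3+z^3$ for $x,y,z\ge0$.

In case (II), Lemma 1(c) gives
$$|\operatorname{cov}(U,V)|\le\mathbb E[(\|U\|+\|U^*\|)\|V\|\mathbf 1_E],\qquad\mathbb P(E)\le3\beta_{(l-1)_+m}.$$
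Extend $U^*$ to a copy $(U^*,(a_k^*))$ of $(U,(a_k))$, and bound each monomial by a sum of three cubes. For $\phi\in[0,1]$ with $\mathbb E\phi\le u$,
$$\mathbb E[a_k^3\phi]=\mathbb E\big[\|G_k\|^3(\mathbb E[\phi|\mathcal G]+\mathbb E\phi)\big]+\epsilon^3\mathbb E\phi\le3\epsilon^3\omega_3(u).$$
The same holds for $a_k^*$. Since $\omega_3(3u)\le3\omega_3(u)$, the claim follows. ∎

We will use the following count. If $P_j$ consists of $L$ monomials whose indices are fixed shifts of $j$, then $\sum_j[P_j]_l\le3Lw(l)$.

### B.4 Estimates for smooth test functions

Write $\bar\Sigma=\mathbb E\Sigma$ and $\Sigma_M=\operatorname{Cov}M=\mathrm I-\bar\Sigma$.

**Lemma 4.** *(a) If a matrix-valued function $\Psi(x,S)$ is 1-Lipschitz and $\|\Psi\|\le1$, then $|\mathbb E\langle\Psi(M,\Sigma),\Sigma-\bar\Sigma\rangle|\lesssim\Gamma$.*

*(b) If $f\in C^3(\mathbb R^d)$ satisfies $\|\nabla^2f\|\le1$ and $\|\nabla^3f\|\le1$, then*
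$$|\mathbb E\langle M,\nabla f(M)\rangle-\langle\Sigma_M,\mathbb E\nabla^2f(M)\rangle|\lesssim\Gamma .$$

*Proof.* Fix $j\in[1,K]$. Suppressing $j$ in the notation, set
$$M^l=\sum_{|i-j|\ge l}\mu_i,\qquad\Sigma^l=\sum_{|i-j|\ge l}C_i,\qquad y_l=M^l-M^{l+1},\qquad b_l=a_{j-l}+a_{j+l}.$$

(a) We have
$$\operatorname{cov}(C_j,\Psi(M,\Sigma))=\sum_{l\ge0}\operatorname{cov}\big(C_j,\Psi(M^l,\Sigma^l)-\Psi(M^{l+1},\Sigma^{l+1})\big).$$
The $l$-th increment has norm at most $\min\{2,b_l+b_l^2\}\le2b_l$. By Lemma 3, the $l$-th covariance is $\lesssim[a_j^2b_l]_l$ in absolute value. Summing over $j$ and $l$ gives the bound $C\sum_lw(l)\le C\Gamma$.

(b) Put $H=\mathbb E\nabla^2f(M)$. Since $\mathbb E\mu_j=0$, the quantity to be bounded equals $\sum_{j}\sum_{l\ge0}e_{j,l}$, where
$$e_{j,l}=\operatorname{cov}\big(\mu_j,\ \nabla f(M^l)-\nabla f(M^{l+1})-Hy_l\big).$$

Suppose first that $l+1>1/\epsilon$. The second argument has norm at most $2b_l\le2\epsilon^{-1}a_jb_l$, so $\sum_j|e_{j,l}|\lesssim\epsilon^{-1}w(l)$.

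Now suppose that $l+1\le1/\epsilon$. Put $H_l=\nabla^2f(M^{2l+1})$ and $r_l=\nabla f(M^l)-\nabla f(M^{l+1})-H_ly_l$. Then
$$e_{j,l}=\operatorname{cov}(\mu_j,r_l)+\operatorname{cov}\big(\mu_j,(\mathbb EH_l-H)y_l\big)+\operatorname{cov}(\mu_jy_l^\top,H_l).$$
Both $r_l$ and $(\mathbb EH_l-H)y_l$ have norm at most $b_l\sum_{i\le2l}b_i$, and both depend only on the $\mathsf Z_k$ with $|k-j|\ge l$. By Lemma 3, the first two terms contribute $\lesssim(l+1)w(l)$ after summation over $j$.

The third term equals
$$\sum_{i\ge2l+1}\operatorname{cov}\big(\mu_jy_l^\top,\ \nabla^2f(M^i)-\nabla^2f(M^{i+1})\big).$$
Lemma 3 with $J=[j-l,j+l]$ bounds its $i$-th summand by $C[a_jb_lb_i]_{i-l}$. After summation over $j$, this term contributes $\lesssim\sum_{r>l}w(r)$. Finally,
$$\sum_{l:\,l+1\le1/\epsilon}\ \sum_{r>l}w(r)\le\sum_r\min\{r,1/\epsilon\}\,w(r)\le\Gamma .\qquad\blacksquare$$

### B.5 The Gaussian mixture

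Fix a Borel set $B$, and let $F(x,S)=\mathbb P(x+S^{1/2}\eta\in B)$. For $S\succ0$,
$$\nabla_x^kF(x,S)=(S^{-1/2})^{\otimes k}\,\mathbb E[\mathbf 1_B(x+S^{1/2}\eta)\mathrm{He}_k(\eta)],$$
where $\mathrm{He}_k$ is the Hermite tensor of order $k$. Since $\mathbb E\langle A,\mathrm{He}_k(\eta)\rangle^2\le k!\|A\|^2$ for every tensor $A$, we get
$$\|\nabla_x^kF(x,S)\|\le2^{k/2}\sqrt{k!}\qquad\text{for }S\succeq\mathrm I/2 .\tag{7}$$

By Lemma 2, $\bar\Sigma\succeq\frac34\mathrm I$. Put $g(x)=F(x,\bar\Sigma)$ and $\Theta=\Sigma-\bar\Sigma$. Apply Lemma 4(a), taking for $\Psi(x,S)$ the projection of $S-\bar\Sigma$ onto the unit ball. This gives
$$\mathbb E\min\{\|\Theta\|,\|\Theta\|^2\}\lesssim\Gamma .\tag{8}$$
In particular, $\mathbb P(\Sigma\not\succeq\mathrm I/2)\le\mathbb P(\|\Theta\|>1/4)\lesssim\Gamma$.

Next we show that
$$\big|F(M,\Sigma)-g(M)-\tfrac12\langle\nabla^2g(M),\Theta\rangle\big|\lesssim\min\{\|\Theta\|,\|\Theta\|^2\}.\tag{9}$$
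If $\|\Theta\|\le1/4$, expand $t\mapsto F(M,\bar\Sigma+t\Theta)$ on $[0,1]$. By the heat equation, its first two derivatives are $\frac12\langle\nabla_x^2F,\Theta\rangle$ and $\frac14\langle\nabla_x^4F,\Theta\otimes\Theta\rangle$, and (7) applies. If $\|\Theta\|>1/4$, the left side of (9) is at most $1+C\|\Theta\|$, which suffices.

By (7), Lemma 4(a) applies to a constant multiple of $\nabla^2g$. Together with (8) and (9), it gives
$$|\mathbb EF(M,\Sigma)-\mathbb Eg(M)|\lesssim\Gamma .$$

It remains to compare $\mathbb Eg(M)$ with $\mathbb Eg(\Sigma_M^{1/2}\eta)=\mathbb P(\eta\in B)$. Let $f_t(x)=\mathbb Eg(\sqrt t\,x+\sqrt{1-t}\,\Sigma_M^{1/2}\eta)$. Gaussian integration by parts yields
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef_t(M)=\frac1{2t}\Big(\mathbb E\langle M,\nabla f_t(M)\rangle-\langle\Sigma_M,\mathbb E\nabla^2f_t(M)\rangle\Big).$$
By (7), $\|\nabla^2f_t\|+\|\nabla^3f_t\|\lesssim t$. Lemma 4(b) therefore bounds this derivative by $C\Gamma$ on $(0,1)$. Integrating in $t$ and taking the supremum over $B$ completes the proof. ∎

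## Appendix C. Proofs for Section 3

### C.1 Proof of Theorems 1 and 2 and Corollary 2

Take the skeleton of Theorem 3, and let $\Delta_k$ be statistics that do not depend on $X_k$. On the event $\{\Sigma\succeq\mathrm I/2\}$, apply Proposition 2 conditionally on $\mathcal G$ to $\Sigma^{-1/2}\zeta_k$, $\Sigma^{-1/2}D$, $\sqrt2\Delta$ and $\sqrt2\Delta_k$, with the convex set $\Sigma^{-1/2}(B-M)$. Taking expectations and using the inequalities of Hölder and Jensen, we get
$$\begin{aligned}\rho(W+D)\lesssim{}&\mathsf d_{\rm TV}(M+\Sigma^{1/2}\eta,\eta)+\mathbb P(\Sigma\not\succeq\mathrm I/2)+d^{1/4}\sum_k\mathbb E\|\zeta_k\|^3\\&+\|W-M\|_p\|\Delta\|_q+\sum_k\|\zeta_k\|_p\|\Delta-\Delta_k\|_q .\end{aligned}$$
Theorem 3 bounds the first line, and $\|W-M\|_p\le2\|W\|_p$.

For Theorem 2, take $p=q=2$ and $\Delta_k=\Delta^{(k)}$, and use $\sum_k\|\zeta_k\|_2^2\le d$.

For Theorem 1, note that no $\Delta^{(j)}$ with $j_{k-1}<j\le j_k\wedge N$ depends on $X_k$. Let $\Delta_k$ be the one that minimizes $\|\Delta-\Delta^{(j)}\|_q$; if there is no such $j$, then $\zeta_k=0$. Since $\|\zeta_k\|_p\le2\sum_{j_{k-1}<j\le j_k}\|Y_j\|_p$, inequality (2) follows. Corollary 2 is proved in the same way, with its hypothesis in place of Proposition 2.

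To prove (3), let $S_j=\sum_{(j-1)\tau<k\le j\tau}\xi_k$ and $R_j=\sum_{i>j}\mathbb E[S_i|\mathcal F_{j\tau}]$. Then $Y_j=S_j+R_j-R_{j-1}$, and Lemma 1(a) gives
$$\|R_j\|_q\le2\sum_{i>j}4^{-(i-j-1)(1-1/q)}\|S_i\|_q .$$
For $q=3$, Young's inequality yields $\Upsilon\lesssim\sum_j\mathbb E\|S_j\|^3\le\tau^2\sum_k\mathbb E\|\xi_k\|^3$. For $q=\infty$ we get $\|Y_j\|_\infty\lesssim\tau\max_k\|\xi_k\|_\infty$, and $\Upsilon\le d\max_j\|Y_j\|_\infty$. ∎

### C.2 Proof of Proposition 1

Let $U_1,\dots,U_N$ be i.i.d., centred and of unit variance. Put $Z_k=U_{\lceil k/\tau\rceil}$ and $\xi_k=Z_k/(\tau\sqrt N)$. Then A3 holds and $Y_j=U_j/\sqrt N$.

(a) Let the $U_j$ be random signs. The three quantities equal $N^{-1/2}$, and $W$ has an atom of mass $\gtrsim N^{-1/2}$.

(b) Let the $U_j$ be Gaussian, and take $D=-W\mathbf 1\{|W|\le\epsilon\}$ and $\Delta=|D|$ with $\epsilon\in(0,1)$. Then $W+D$ has an atom of mass $\gtrsim\epsilon$, while $\|\Delta\|_2\le\epsilon^{3/2}$. A window of fewer than $\tau$ observations leaves a copy of every $U_j$ outside it, so we may take $\Delta^{(j)}=\Delta$ almost surely. Then (2) would give $\epsilon\lesssim N^{-1/2}+\epsilon^{3/2}$, which fails for small $\epsilon$ and large $N$.

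(c) Let $n=L^2$ and $\epsilon=L^{1-\kappa}$. Split time into $L$ blocks of length $L$, and freeze each block independently with probability $\epsilon/L$. In a frozen block set $x_k=1$, and elsewhere let the $x_k$ be independent signs. Let $Z_k$ consist of $x_k$ and the indicator that its block is frozen.

Then $\beta_l\le2\epsilon/L\le2l^{-\kappa}$ for $1\le l<L$, and $\beta_l=0$ for $l\ge L$. The sum $S=n^{-1/2}\sum_kx_k$ has mean $\epsilon$ and variance $(1-\epsilon/L)(1+\epsilon)$. Let $W$ be its standardization.

The number of frozen blocks is zero with probability $1-\epsilon+O(\epsilon^2)$, and one with probability $\epsilon+O(\epsilon^2)$. With $\Phi$ the standard normal distribution function, the classical Berry–Esseen theorem gives
$$\mathbb P(W\le0)=(1-\epsilon)\Phi(\epsilon)+\epsilon\Phi(\epsilon-1)+O(\epsilon^2+L^{-1})=\tfrac12+c_1\epsilon+O(\epsilon^2+L^{-1}).$$
Here $c_1=\Phi'(0)+\Phi(-1)-\frac12>0.05$. The claim follows, since $\epsilon=n^{-(\kappa-1)/2}$ and $L^{-1}=o(\epsilon)$. ∎

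## Appendix D. Proofs for Section 5

In this appendix, $C$, $c$ and the $O(\cdot)$ terms may depend on the model but not on $n$, and we may assume that $n$ is large. We use the comparison bound of [13]:
$$\mathsf d_{\rm TV}(\mathcal N(0,S),\mathcal N(0,S'))\lesssim\|S^{-1/2}S'S^{-1/2}-\mathrm I\|.\tag{10}$$

### D.1 Proof of Theorem 4

We use the Poisson equation as in [4]. For a bounded function $\phi$ with $\pi(\phi)=0$, the function $\hat\phi=\sum_{l\ge1}\mathrm P^l\phi$ is bounded. Writing $\phi_k=\phi(Z_k)$, we have
$$\phi_k=\phi_k^\circ+\hat\phi_{k-1}-\hat\phi_k,$$
where the $\phi_k^\circ$ are bounded martingale differences. For $\phi=\tilde{\mathbf A}$ we denote these objects by $\hat{\mathbf A}$ and $\mathbf A_k^\circ$.

**Stability.** Let $(v_k)$ be adapted and satisfy $v_k=(\mathrm I-\alpha_k\mathbf A_k)v_{k-1}-\lambda\alpha_k\varepsilon_k$, with $\lambda\in\{0,1\}$. The error $u_k=\theta_k-\theta^\star$ satisfies this with $\lambda=1$. Put $\tilde v_k=v_k-\alpha_k(\hat{\mathbf A}_kv_k+\lambda\hat\varepsilon_k)$. Since $\alpha_{k-1}-\alpha_k=O(\alpha_k^2)$,
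$$\tilde v_k=(\mathrm I-\alpha_k\bar{\mathbf A})\tilde v_{k-1}-\alpha_k(\mathbf A_k^\circ v_{k-1}+\lambda\varepsilon_k^\circ)+O\big(\alpha_k^2(\|v_{k-1}\|+\lambda)\big).$$
Let $Q\succ0$ solve $\bar{\mathbf A}^\top Q+Q\bar{\mathbf A}=\mathrm I$. For all large $k$ it follows that
$$\mathbb E[\tilde v_k^\top Q\tilde v_k\,|\,\mathcal F_{k-1}]\le(1-c\alpha_k)\,\tilde v_{k-1}^\top Q\tilde v_{k-1}+C\lambda\alpha_k^2 .\tag{11}$$
In particular, $\mathbb E\|u_k\|^2\le C\alpha_k$.

Put $s=\lceil n/2\rceil$, $\alpha=\alpha_n$ and $\delta=\sqrt\alpha+\|u_s\|$, so that $\mathbb E\delta\le C\sqrt\alpha$. From now on we work conditionally on $\mathcal F_s$. For $s\le t\le k\le2n$, inequality (11) gives
$$\|u_k\|_2\le C\delta,\qquad\text{and}\qquad\|v_k\|_2\le Ce^{-c\alpha(k-t)}\|v_t\|_2\ \text{ if }\lambda=0 .\tag{12}$$

**The linear part.** For $s\le k\le2n$, let
$$H_k=\alpha_k\sum_{j=k\vee n}^{2n-1}\ \prod_{i=k+1}^j(\mathrm I-\alpha_i\bar{\mathbf A}),\qquad\bar H_k=\bar{\mathbf A}^{-1}\mathbf 1\{k\ge n\}.$$
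Unrolling the recursion gives
$$n(\bar\theta_n-\theta^\star)=\alpha_s^{-1}H_su_s-\sum_{k=s+1}^{2n-1}H_k(\varepsilon_k+\tilde{\mathbf A}_ku_{k-1}).$$
We have $H_{2n}=0$ and $\|H_k\|\le Ce^{-c\alpha(n-k)_+}$. Since $\alpha_k/\alpha_{k+1}=1+O(1/n)$, the definition also gives
$$H_k-\bar H_k=(\mathrm I-\alpha_{k+1}\bar{\mathbf A})(H_{k+1}-\bar H_k)+O(1/n).$$
Hence $\|H_k-\bar H_k\|\le C(e^{-c\alpha(2n-k)}+(n\alpha)^{-1})$ for $k\ge n$, and
$$\sum_k\|H_k-\bar H_k\|\le C/\alpha,\qquad\sum_k\|H_{k+1}-H_k\|\le C .\tag{13}$$

Define
$$W=-n^{-1/2}\sum_{k=s+1}^{2n-1}H_k(\varepsilon_k-\mathbb E\varepsilon_k),\qquad D=\sqrt n(\bar\theta_n-\theta^\star)-\mathsf m_n-W .$$
The covariances of the $\varepsilon_k$ decay geometrically. By (13), replacing $H_k$ with $\bar H_k$ changes $\operatorname{Cov}W$ by $O(1/(n\alpha))$. After this replacement the covariance is $\Sigma_\infty+O(1/n)$. Thus $\operatorname{Cov}W=\Sigma_\infty+O(n^{\gamma-1})$.

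**Size of the remainder.** For any sequence $(v_k)_{k\ge t}$, summation by parts gives, with all sums over $t<k<2n$,
$$\begin{aligned}\sum H_k\tilde{\mathbf A}_kv_{k-1}={}&\sum H_k\mathbf A_k^\circ v_{k-1}+H_{t+1}\hat{\mathbf A}_tv_t+\sum(H_{k+1}-H_k)\hat{\mathbf A}_kv_k\\&+\sum H_k\hat{\mathbf A}_k(v_k-v_{k-1}).\end{aligned}\tag{14}$$
Take $v=u$ and $t=s$. By (12) and (13), the first three terms on the right have $L^2$ norm at most $C\delta\sqrt n$. The last term equals $-\sum\alpha_kH_k\hat{\mathbf A}_k\varepsilon_k$, up to an $L^2$ error of at most $Cn\alpha\delta\le C\delta\sqrt n$.

By geometric mixing and (13), $\sum\alpha_kH_k\hat{\mathbf A}_k\varepsilon_k$ is within $C(\alpha\sqrt n+1)$ of $\sqrt n\,\mathsf m_n$ in $L^2$. Also $\sum_k\|\mathbb E\varepsilon_k\|\le C$ and $\alpha_s^{-1}\|H_s\|\le C$. Therefore $\|D\|_2\le C\delta$.

**Influence of a window.** Up to a constant, $D=-n^{-1/2}\sum_kH_k\tilde{\mathbf A}_ku_{k-1}$. Let $(t',t]$ be the $j$-th window, which has length $O(\tau)$. Let $u_k'$ be the error obtained by skipping the updates in this window. Define $D^{(j)}$ by the same formula as $D$, with $u'$ in place of $u$ and with the terms $k\in(t',t]$ omitted.

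The omitted terms of the sum have $L^2$ norm at most $C\delta$. For $k>t$, the difference $v_k=u_k-u_k'$ satisfies the recursion with $\lambda=0$, and
$$\|v_t\|_2\le C\alpha(1+\delta)\le C\sqrt\alpha\,\delta .$$
By (12), the martingale term of (14) has $L^2$ norm at most $C\alpha^{-1/2}\|v_t\|_2$, and the other terms have $L^2$ norm at most $C\|v_t\|_2$. Hence $\|D-D^{(j)}\|_2\le C\delta/\sqrt n$, and $\mathcal R\le C\delta$.

**Conclusion.** Standardize $W$ and apply Corollary 1 and (10). The conditional convex distance is at most $C(n^{-1/2}+\delta+n^{\gamma-1})$. Taking expectations proves the first claim.

For $2\bar\theta_n-\bar\theta_n'$, take the same linear combination of the two decompositions. The weights $2H_k-H_k'$ are bounded and satisfy (13), and the bounds on the remainders add. The centrings cancel, because $\mathsf m_n$ is linear in $c_0$. ∎

### D.2 Proof of Corollary 3

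Let $\psi_2(z,z')=\psi(z,z')-\psi_1(z)-\psi_1(z')-\vartheta$. Hoeffding's decomposition reads $\sqrt n(U_n-\vartheta)=W+D$, where
$$W=\frac2{\sqrt n}\sum_k\psi_1(Z_k),\qquad D=\frac2{\sqrt n\,(n-1)}\sum_{k<l}\psi_2(Z_k,Z_l).$$
By Lemma 1(a) with $q=2$, $\operatorname{Cov}W=\Sigma_\psi+O(1/n)$.

We bound $D$ as in [33]. Suppose that one of the indices $k,l,k',l'$ is at distance at least $r\ge1$ from the other three. Replacing the corresponding observation by an independent copy makes $\mathbb E\langle\psi_2(Z_k,Z_l),\psi_2(Z_{k'},Z_{l'})\rangle$ vanish. By Lemma 1(c) and Hölder's inequality, this expectation is therefore $O(\beta_r^{1/3})$, and $\beta_r\le\varphi_r$.

There are $O(n^2(r+1)^2)$ quadruples in which every index is within $r$ of another. Hence $\|D\|_2=O(n^{-1/2})$.

For fixed $k$ and $r$, there are $O(n)$ pairs $(l,l')$ with $\operatorname{dist}(l,\{k,l'\})=r$. So the sum of $\psi_2(Z_k,Z_l)$ over any set of indices $l\ne k$ has $L^2$ norm $O(\sqrt n)$. Let $D^{(j)}$ omit all pairs that meet the $j$-th window. Then $\|D-D^{(j)}\|_2=O(1/n)$, and so $\mathcal R=O(n^{-1/2})$. Corollary 1 and (10) complete the proof. ∎
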